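# The Value of Randomization in Risk Averse Inventory Problems with Setup Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite horizon inventory problems with backorders, setup costs, nonnegative convex inventory costs and a coherent risk measure as the objective. We compare the risk averse optimal cost with the largest risk neutral optimal cost over the dual set of demand distributions. The latter is also the best cost attainable by randomized ordering when demand is independent of the random draws. For a single item whose setup costs do not increase over time, we show that the ratio is at most 2 for every horizon. This constant is best possible already for linear costs, independent demands and nested conditional-value-at-risk, where one coin toss can nearly halve the cost of the optimal $(s,S)$ policy. For one period the best constant is $4/3$. For arbitrary positive setup costs we obtain an explicit constant. Over all coherent risk measures, it is best possible for every sequence of setup costs whose first term is at least its second. For any number of items with separable inventory costs and time-invariant joint and individual setup costs, the best constant is 3.

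**Key words:** inventory models, coherent risk measures, setup costs, randomized policies, duality gap, joint replenishment

## 1 Introduction

Risk averse inventory models can be read in two ways: (i) the manager dislikes variable costs; or (ii) the manager guards against the least favorable member of a family of demand distributions. The second reading goes back to Scarf [13], and worst-case models have since been developed in many directions, e.g., [3, 16]. Ahmed, Çakmak and Shapiro [1] joined the two readings by means of coherent risk measures [2]. They showed that a risk averse newsvendor orders like a risk neutral one facing a modified distribution. They also showed that $(s,S)$ policies remain optimal, among deterministic policies, when orders carry a setup cost.

These two results suggest a question. *With setup costs, does some single demand process in the family account for the risk averse cost, and if not, how much of it can one process account for?* As we explain next, this is the same as asking how much a coin can save over the optimal $(s,S)$ policy.

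Let $\Omega$ be the set of demand paths, equipped with a reference distribution, and let $\mathcal Z=L_p(\Omega)$ with $1\le p<\infty$. A function $\rho:\mathcal Z\to\mathbb R$ is a coherent risk measure if it is convex, monotone, translation equivariant and positively homogeneous. Every such function has the form

$$\rho[Z]=\max_{P\in\mathcal A}\mathbb E_P[Z], \tag{1.1}$$

where $\mathcal A$ is a convex set of probability measures whose densities form a weakly\* compact subset of the dual of $\mathcal Z$ (see [12]). An example is the conditional-value-at-risk $CVaR_\beta$, the mean of the upper tail of probability $1-\beta$.

Write $C(X)$ for the cost of a policy $X$, viewed as a function on $\Omega$. Policies are deterministic. We admit only those with $C(X)\in\mathcal Z$, and assume that one exists. We compare the values

$$V:=\inf_X\max_{P\in\mathcal A}\mathbb E_P[C(X)]\qquad\text{and}\qquad W:=\max_{P\in\mathcal A}\inf_X\mathbb E_P[C(X)]. \tag{1.2}$$

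Clearly $W\le V$. A *lottery* is a policy $X^\xi$ selected by a random index $\xi$ that takes finitely many values and is independent of demand. Its cost is $R:=\mathbb E_\xi[C(X^\xi)]\in\mathcal Z$, and its worst-case expected cost is $\rho[R]$. Thus the draw has known probabilities and is averaged out before $\rho$ is applied.

The costs of lotteries form the convex hull of the costs of policies. By the minimax theorem [14], infimum and maximum can be exchanged for a separately affine and continuous function on two convex sets, one of which is compact. Applying this to $(R,P)\mapsto\mathbb E_P[R]$ gives the standard identity

$$W=\inf_{\text{lotteries}}\rho[R]. \tag{1.3}$$

If costs are convex and there are no setups, the mean of a lottery is a policy that is at least as good, so $V=W$.

It is known that randomization can help in nonconvex problems under ambiguity [6], including robust Markov decision processes [11, 15]. The closest quantitative work that we know is by Delage and Saif [7], who bound the gain in mixed-integer problems by the gain from a convex relaxation. With unbounded order sizes the convex envelope of the setup cost is zero, so the direct relaxation gives no finite bound on $V/W$. Nor should a constant be expected for general online problems with a fixed cost per move. On $n$ states their deterministic competitive ratio is $2n-1$, while the randomized one is of order $\log n$ [4].

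In this paper we find sharp bounds on $V/W$ when inventory costs are nonnegative and convex. We begin with one period, where the bound is $4/3$. Our main result converts any lottery for a single item into a policy that costs at most twice as much *on every demand path*, provided setup costs do not increase over time. The resulting bound $V\le2W$ cannot be improved within the model of [1]. We also give the corresponding constants for time-varying setup costs and for joint replenishment. The conversion uses the one-dimensional zonoid regions of Koshevoy and Mosler [9], applied to the law of the lottery. It times its orders by counters of the kind familiar from online and cost-balancing algorithms [5, 8, 10].

## 2 The single period problem

### 2.1 The model

Given an initial inventory $y$, the manager chooses a level $x\ge y$ and pays

$$k\delta(x-y)+f(x,d).$$

Here $k\ge0$, $\delta(z)=1$ for $z>0$, and $\delta(0)=0$. The function $f$ is finite, nonnegative, convex in $x$ and measurable in the demand $d$.

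### 2.2 The size of the gap

**Theorem 1** *In the single period problem, $V\le\frac43W$ for every coherent risk measure. Equality holds in an instance with linear holding and backorder costs and $\rho=CVaR_{1/2}$.*

**Proof.** Consider a lottery $x^\xi$ that orders with probability $q$. Put $\Phi:=\rho\big[\mathbb E_\xi f(x^\xi,\cdot)\big]$, so that $\rho[R]=qk+\Phi$.

Since $f\ge0$, we have $(1-q)f(y,\cdot)\le\mathbb E_\xi f(x^\xi,\cdot)$. Comparison with not ordering therefore gives $(1-q)V\le\Phi$. Comparison with ordering up to $\mathbb E_\xi x^\xi$ gives $V\le k+\Phi$, by Jensen's inequality. Hence

$$\rho[R]=q(k+\Phi)+(1-q)\Phi\ge\big(q+(1-q)^2\big)V\ge\tfrac34V,$$

and the bound follows from (1.3).

For equality take $y=0$, $k=1$ and $f(x,d)=2|x-d|$, and let demand be 0 or 1 with equal probabilities. Then $CVaR_{1/2}$ is the maximum over the two outcomes. Not ordering costs 2, and ordering costs at least $1+1$, so $V=2$. Ordering one unit with probability $1/2$ costs $3/2$ for either demand. ■

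## 3 The multi-period problem

### 3.1 The models

Let $d=(d_1,\dots,d_T)$ be the demand path and $X_0$ the given initial inventory. We describe a policy by its cumulative supply $X_t$, which is $X_0$ plus everything ordered in periods $1,\dots,t$. Thus $X_t$ is a measurable function of $d_1,\dots,d_{t-1}$, and $X_t\ge X_{t-1}$. The cost is

$$C(X)=\sum_{t=1}^T\big[k_t\delta(X_t-X_{t-1})+f_t(X_t,d)\big]. \tag{3.1}$$

We assume that $k_t>0$ and that each $f_t$ is finite, nonnegative, convex in its first argument and measurable in $d$. Demands may be dependent. Since $f_t$ may depend on the whole path, fixed lead times are included.

Let us relate (3.1) to the model of [1, Section 3.3]. That model has independent demands $D_t\ge0$, a setup cost $k$, a discount factor $\gamma\in(0,1]$, unit costs $c_t\ge0$, holding and backorder rates $h_t,b_t$, and a salvage value $c_{T+1}$. Its objective is the nested risk

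$$\rho[Z]=\rho_1\big[\rho_2[\cdots\rho_T[Z]\cdots]\big] \tag{3.2}$$

of the total discounted cost, where $\rho_t$ acts on $D_t$. If each $\rho_t$ is a real valued coherent risk measure on $L_p$, so is (3.2).

Put $z_t:=X_t-d_1-\dots-d_t$ and $\bar c_t:=c_t-\gamma c_{t+1}$. The order in period $t$ is $z_t+d_t-z_{t-1}$. Collecting terms, the total discounted cost plus the constant $c_1X_0$ is (3.1) with

$$k_t=\gamma^{t-1}k,\qquad f_t=\gamma^{t-1}\big(c_td_t+(h_t+\bar c_t)[z_t]_++(b_t-\bar c_t)[-z_t]_+\big).$$

We call this the *nested model*. In it we charge the initial stock at cost, as above, and assume that $k>0$ and $-h_t\le\bar c_t\le b_t$. These inequalities are the usual condition excluding speculative motives, and they make $f_t$ nonnegative and convex.

### 3.2 Removing the randomization

For $r\le t$ let $m_{r,t}:=\min\{k_r,\dots,k_t\}$, and define

$$\theta:=2+\max_{1\le t\le T}\ \sum_{r=1}^{t-1}\Big(1-\frac{m_{r,t}}{m_{r+1,t}}\Big). \tag{3.3}$$

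If $k_1\ge\dots\ge k_T$, then $\theta=2$. In general, the inequality $1-a\le-\ln a$ gives

$$\theta\le2+\ln\max_{r\le t}\,(k_t/k_r).$$

**Theorem 2** *For every lottery in the model (3.1), with cost $R$, there is a policy $Y$ such that*

$$C(Y)\le\theta R\quad\text{on every demand path.}$$

*The policy depends only on the lottery and the setup costs. In particular, the factor is 2 if the setup costs are nonincreasing.*

The mean of the lottery will not serve as $Y$, since it orders whenever any policy in the lottery does. We replace the mean by an interval within which $Y$ can stay still. Fix a demand path and $\alpha\in(0,1)$. Let $G$ be the set of functions $g(\xi)$ with $0\le g\le1/\alpha$ and $\mathbb E_\xi g=1$, and put

$$l_t:=\min_{g\in G}\mathbb E_\xi[gX_t^\xi],\qquad u_t:=\max_{g\in G}\mathbb E_\xi[gX_t^\xi]. \tag{3.4}$$

Thus $u_t$ is the $CVaR_{1-\alpha}$ of the cumulative supply, taken with respect to the draw.

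**Lemma 1** *Let $0\le s\le t$. Then $u_s\le u_t$. If moreover $\Pr\{X_t^\xi>X_s^\xi\}\le1-\alpha$, then every nonnegative convex function $f$ satisfies*

$$f(u_s)\le\alpha^{-1}\,\mathbb E_\xi f(X_t^\xi).$$

**Proof.** The first claim holds because $X_s^\xi\le X_t^\xi$. For the second, the event $E:=\{X_t^\xi=X_s^\xi\}$ has probability at least $\alpha$. Hence $g_0:=\mathbf 1_E/\Pr(E)$ belongs to $G$, and

$$l_t\le\mathbb E_\xi[g_0X_t^\xi]=\mathbb E_\xi[g_0X_s^\xi]\le u_s\le u_t .$$

As $G$ is convex, $u_s=\mathbb E_\xi[gX_t^\xi]$ for some $g\in G$. Jensen's inequality and $f\ge0$ now give $f(u_s)\le\mathbb E_\xi[gf(X_t^\xi)]\le\alpha^{-1}\mathbb E_\xi f(X_t^\xi)$. ■

**Proof of Theorem 2.** Take $\alpha:=1/\theta$, and let $p_t:=\Pr\{X_t^\xi>X_{t-1}^\xi\}$. Both $p_t$ and $u_t$ are measurable functions of $d_1,\dots,d_{t-1}$, and

$$R=\sum_t k_tp_t+\sum_t\mathbb E_\xi f_t(X_t^\xi,d). \tag{3.5}$$

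Call period 0 a *reset*, and note that $u_0=X_0$. If $s$ is the last reset before $t$, call $t$ a reset when

$$\sum_{r=s+1}^t k_rp_r\ge\alpha k_t. \tag{3.6}$$

Set $Y_t:=u_t$ if $t$ is a reset, and $Y_t:=u_s$ otherwise. Then $Y_t$ depends only on past demands, and it is nondecreasing in $t$ by Lemma 1.

The policy $Y$ orders only at resets. The sums in (3.6) for different resets run over disjoint sets of periods. Hence the setup cost of $Y$ is at most $\theta\sum_tk_tp_t$.

By (3.5), it remains to show that $f_t(Y_t,d)\le\theta\,\mathbb E_\xi f_t(X_t^\xi,d)$ for each $t$. At a reset this is Lemma 1 with $s=t$. Otherwise let $s$ be the last reset, and write

$$A_r:=\sum_{j=s+1}^rk_jp_j,\qquad m_r:=m_{r,t}.$$

None of the periods $s+1,\dots,t$ is a reset, so $A_r\le A_j<\alpha k_j$ whenever $s<r\le j\le t$. Therefore $A_r\le\alpha m_r$. Since $m_r\le k_r$ and $m_r$ is nondecreasing in $r$, summation by parts gives

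$$\begin{aligned}
\sum_{r=s+1}^tp_r&\le\sum_{r=s+1}^t\frac{A_r-A_{r-1}}{m_r}
=\frac{A_t}{m_t}+\sum_{r=s+1}^{t-1}A_r\Big(\frac1{m_r}-\frac1{m_{r+1}}\Big)\\
&\le\alpha+\alpha\sum_{r=s+1}^{t-1}\Big(1-\frac{m_r}{m_{r+1}}\Big)\le\alpha(\theta-1)=1-\alpha .
\end{aligned}$$

Thus $\Pr\{X_t^\xi>X_s^\xi\}\le1-\alpha$, and Lemma 1 applies to $Y_t=u_s$. ■

**Corollary 2.1** *In the model (3.1), $W\le V\le\theta W$ for every coherent risk measure. In the nested model, $V\le2W$.*

**Proof.** Since $0\le C(Y)\le\theta R$, we have $C(Y)\in\mathcal Z$ and $V\le\rho[C(Y)]\le\theta\rho[R]$. Now use (1.3). In the nested model, $k_t=\gamma^{t-1}k$ is nonincreasing. ■

Consider an optimal $(s,S)$ policy of [1, Theorem 5] in the nested model. By the corollary, no lottery saves more than half of its cost. Equivalently, there is a demand process $P^*\in\mathcal A$ under which every policy, even one designed for $P^*$, has expected cost at least $V/2$.

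### 3.3 Sharpness for nested risk measures

**Theorem 3** *For every integer $N\ge1$ there is an instance of the nested model with $T=2N$, $\gamma=1$, demands in $\{0,1\}$ and $\rho_t=CVaR_{1/2}$ for all $t$, such that*

$$V\ge\frac{N^2}{N+1}\qquad\text{and}\qquad W\le\frac{N+1}2 .$$

*Hence the supremum of $V/W$ over nested models with $W>0$ is exactly 2.*

**Proof.** Let $k=1$, $c_t=0$ and $X_0=0$. In odd periods demand is 0 or 1 with equal probabilities, $h_t=1$ and $b_t=0$. In even periods demand is 0, $h_t=0$ and $b_t=N$. The risk measure (3.2) is then the maximum over all demand paths.

Given a policy, we construct a path as follows. Let $x$ be the inventory after ordering in an odd period.

- If $x\ge N/(N+1)$, choose demand 0. The holding cost is at least $N/(N+1)$.
- Otherwise choose demand 1. The backlog exceeds $1/(N+1)$, so in the next period the policy pays either a setup or a backorder cost exceeding $N/(N+1)$.

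Each of the $N$ pairs of periods costs at least $N/(N+1)$, which proves the bound on $V$.

Now toss a fair coin between two policies. One orders a unit in period 1 and the other does not. Afterwards each orders two units whenever it enters an even period with inventory $-1$.

We claim that in every odd period, after ordering, one policy holds 0 and the other holds 1. This is true in period 1. If demand is 0, the levels persist and one policy pays a holding cost of 1. If demand is 1, the levels become $-1$ and 0, and one policy pays a setup to move from $-1$ to 1. The claim follows by induction, and no other costs arise. Thus $R=(N+1)/2$ on every path. ■

The gap persists when the data do not depend on time. Keep $k=1$, $c_t=0$, $\gamma=1$, $X_0=0$ and $\rho_t=CVaR_{1/2}$, and let every demand be 0 or 1 with equal probabilities. Charge $\psi(z_t)$ in each period. Use the same lottery, now ordering two units in any period entered with inventory $-1$.

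To bound $V$, fix $a\in(0,1)$, and choose demand 0 if $x\ge a$ and demand 1 otherwise. Call a period *intermediate* if $a-1<x<a$. Such a period leaves inventory below $a-1$, so $M$ intermediate periods require at least $M-1$ orders.

- Let $\psi(z)=[z]_++B[-1-z]_+$ and $a=B/(B+1)$, where $B>0$. Every period that is not intermediate costs at least $a$. So $V\ge aT-1$, while the lottery gives $W\le(T+1)/2$. The ratio approaches 2 as $B$ and $T$ grow.
- Let $\psi(z)=2[z]_++[-z]_+$ and $a=2/3$. Intermediate periods have inventory cost at least $1/3$, and all others at least $4/3$. So $V\ge4T/3-1$, while the lottery gives $W\le T+1/2$.

For data that are both time-invariant and linear, the best constant therefore lies in $[4/3,2]$. We have not determined it.

### 3.4 Sharpness for time-varying setup costs

We now allow risk measures that need not be nested, and show that (3.3) is the exact constant.

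**Theorem 4** *Let $T\ge2$, and let $k_1,\dots,k_T$ be positive with $k_1\ge k_2$. For every $\eta\in(0,\theta)$ there are an instance of (3.1) with these setup costs and a coherent risk measure such that $V\ge\eta W>0$. The instance has finitely many demand paths and linear backorder costs.*

In particular, for general coherent risk measures the constant 2 is sharp already for two periods. Also, no bound independent of the horizon holds for unrestricted setup costs. The proof uses a rescaling that turns pathwise ratios into ratios of risks.

**Lemma 2** *Suppose that $\Omega$ is finite, costs are nonnegative, and a lottery has $R(\omega_0)=0$ on some path $\omega_0$. For $\omega\ne\omega_0$ let $\bar R(\omega)$ be a positive upper bound on $R(\omega)$. Let $\eta>0$, and suppose that every policy costs at least $\eta\bar R(\omega)$ on some path $\omega\ne\omega_0$. Then there is a coherent risk measure with $V\ge\eta W$ and $V>0$.*

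**Proof.** Let $\varepsilon:=\min_{\omega\neq\omega_0}\bar R(\omega)$ and $w_\omega:=\varepsilon/\bar R(\omega)\in(0,1]$. The function

$$\rho[Z]:=\max_{\omega\ne\omega_0}\big\{(1-w_\omega)Z(\omega_0)+w_\omega Z(\omega)\big\}$$

is a maximum of expectations, and hence is coherent. It satisfies $W\le\rho[R]\le\varepsilon$ and $V\ge\eta\varepsilon$. ■

**Proof of Theorem 4.** Choose $\tau\ge2$ attaining the maximum in (3.3), and write $m_r:=m_{r,\tau}$. Since $k_1\ge k_2$, we have $m_1=m_2$. Let $\mu_1<\dots<\mu_J$ be the distinct values among $m_2,\dots,m_\tau$, and let $t_i$ be the last index with $m_{t_i}=\mu_i$. Then $k_{t_i}=\mu_i$ and $t_J=\tau$. With $\mu_0:=0$, put

$$\lambda_0:=\frac1\theta,\qquad\lambda_i:=\frac1\theta\Big(1-\frac{\mu_{i-1}}{\mu_i}\Big),\quad i=1,\dots,J.$$

By (3.3) these numbers sum to one.

Let $e_t$ denote the $t$-th unit vector. The demand paths are

$$\omega_0=0,\qquad\omega_t=e_1+e_t\quad(2\le t\le\tau),\qquad\omega_*=e_1+2e_\tau .$$

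Take $X_0=2$ and $f_\tau(x,d)=B[d_1+\dots+d_\tau-x]_+$, and let all other $f_t$ vanish. A backlog can occur only on $\omega_*$.

With probability $\lambda_0$ the lottery never orders. With probability $\lambda_i$ it orders one unit in period $t_i$ if the demands so far are $(1,0,\dots,0)$, and places no other order. Then $R(\omega_0)=0$. Since $\lambda_ik_{t_i}=(\mu_i-\mu_{i-1})/\theta$, the setup costs telescope, and

$$R(\omega_t)\le\frac{m_t}\theta\le\frac{k_t}\theta=:\bar R(\omega_t),\qquad R(\omega_*)=\frac{k_\tau+B}\theta=:\bar R(\omega_*).$$

Run any policy along $\omega_*$. There are three cases.

- If it orders in a period $t\in\{2,\dots,\tau\}$, it also does so along $\omega_t$. There it pays at least $k_t=\theta\bar R(\omega_t)$.
- If it orders in period 1, it pays at least $k_1\ge\theta\bar R(\omega_2)$ on $\omega_2$.
- Otherwise it pays at least $B$ on $\omega_*$, and $B\ge\eta\bar R(\omega_*)$ for large $B$.

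Lemma 2 gives $V\ge\eta W$ and $V>0$. Corollary 2.1 then gives $W>0$. ■

## 4 The multi-item problem with a joint setup cost

### 4.1 The model

Consider finitely many items. Each item $j$ has its own demands, a cumulative supply $X_{jt}$, and inventory costs $f_{jt}(X_{jt},d)$ as in Section 3.1. Decisions may depend on the past demands of all items. Ordering a nonempty set $S$ of items in any period costs $K+\sum_{j\in S}K_j$, where $K,K_j\ge0$ do not depend on time. The total cost is the sum of all setup and inventory costs.

### 4.2 The size of the gap

**Theorem 5** *For every lottery in this model there is a policy $Y$ with $C(Y)\le3R$ on every demand path. Consequently $V\le3W$. No smaller constant is valid for all numbers of items, horizons and coherent risk measures, even with linear backorder costs.*

**Proof.** Take $\alpha=1/3$, and define $u_{jt}$ by (3.4) for each item. Let $p_{jt}$ be the probability that the lottery orders item $j$ in period $t$, and let $p_t\ge p_{jt}$ be the probability that it orders anything.

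Keep a counter $q_j$ for each item, initially zero. In period $t$, first add $p_{jt}$ to each $q_j$. If some counter now exceeds $2/3$, call $t$ a *joint reset*. At a joint reset, for every item with $q_j\ge1/3$, set $Y_{jt}:=u_{jt}$ and return $q_j$ to zero. Place no other orders.

At the end of this step every counter is at most $2/3=1-\alpha$. Lemma 1 therefore bounds each inventory cost of $Y$ by three times that of the lottery. Each reset of item $j$ removes at least $1/3$ from its counter, so $Y$ orders that item at most $3\sum_tp_{jt}$ times.

Initially, and just after each joint reset, all counters are below $1/3$. Some counter must then grow by more than $1/3$ to cause the next joint reset. Hence there are at most $3\sum_tp_t$ joint resets. This proves $C(Y)\le3R$, and $V\le3W$ follows as in Corollary 2.1.

For sharpness take $n$ items with $K_j=1$, and let $K=\sqrt n$ and $T=n+2$. Each item has zero initial stock, no holding cost and backorder rate $B$. Add one auxiliary item with no inventory costs, whose demands serve as signals. The path $\omega_0$ has no demand. Every other path has the following form, for some $m\in\{0,\dots,n\}$.

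- In period 1 there is a start signal.
- In periods $2,\dots,m+1$ the signals name $m$ distinct items, one per period.
- In period $m+2$ the path either *stops* or, if $m\ge1$, has a *test*: a unit demand for the item named last. There is no demand afterwards.

The lottery has three equally likely policies. The first orders one unit of all $n$ items in period 2, provided it has seen the start signal. The second orders one unit of each named item in the period after it is named. The third orders only to clear a backlog. Then $R(\omega_0)=0$, and on a path that stops,

$$R=\tfrac13\big[K+n+m(K+1)\big]=\tfrac13\big(1+n^{-1/2}\big)(n+mK).$$

On a path with a test, $R$ exceeds this expression by at most $(B+K+1)/3$. Let $\bar R$ denote these bounds.

Given a policy, construct a path that begins with the start signal. In each period $t\ge2$, look at the policy's orders up to and including period $t$. If an item was named in period $t-1$ and has never been ordered, test it. Otherwise stop if all $n$ items have been ordered, and name an item that has never been ordered if one remains. No item is named twice, so the path has the required form.

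If the path stops, the policy has paid at least $n$ item setups, and a joint setup after each of the $m$ names. Its cost is at least

$$n+mK=\frac{3}{1+n^{-1/2}}\,\bar R .$$

If the path has a test, the cost is at least $B$. For fixed $n$ we have $B/\bar R\to3$ as $B\to\infty$, uniformly over such paths. Thus, for any $\eta\in(0,3)$, Lemma 2 applies once $n$ and then $B$ are large enough. ■
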